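\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{Every Pull Is a Guess:\\ A Short Proof of the Round Lower Bound for\\ Distributed Exploration in Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How often must $K$ agents communicate to find the best arm of a bandit almost $K$ times faster than one agent? Tao, Zhang and Zhou (FOCS 2019) showed that, under a time budget, a speedup of $K/\alpha$ requires $\Omega(\ln K/(\ln\ln K+\ln\alpha))$ rounds. Their proof performs round elimination on classes of posterior distributions, and then reduces adaptive agents to non-adaptive ones. We prove the same theorem by counting the pulls of the best arm in one explicit instance, using symmetry and the inequalities of Hoeffding and Markov. The proof also gives the sharp exponent: $R$ rounds allow a speedup of at most $\tilde O(K^{(R-1)/R})$. Its change-of-measure lemma yields a short proof of their fixed-confidence lower bound as well.
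\end{abstract}

\section{Introduction}

Several learners can collect data faster than one, but they have to pause and compare notes to decide which data is worth collecting. Tao, Zhang and Zhou~\cite{TZZ19} determined, almost exactly, how many such pauses are needed for best arm identification. This paper gives an elementary proof of their main lower bound. We first recall their model.

\paragraph{Best Arm Identification.}
An instance $I$ consists of $n$ reward distributions on $[0,1]$, called arms, with means $\theta_1>\theta_2\ge\dots\ge\theta_n$. The arms are presented in uniformly random order, and each pull of an arm returns an independent sample from it. The task is to name the arm with mean $\theta_1$. The usual measure of its difficulty is
\[
H(I)=\sum_{i=2}^n(\theta_1-\theta_i)^{-2}.
\]
There are two versions of the problem.
\begin{enumerate}
\item A \emph{fixed-time} algorithm $\A$ receives a time budget. We write $T_\A(I,\delta)$ for the least budget with which it errs on $I$ with probability at most $\delta$.
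\item A \emph{fixed-confidence} algorithm $\A$ receives $\delta$, and must err with probability at most $\delta$ on every instance. Here $T_\A(I,\delta)$ is its expected time on $I$.
\end{enumerate}

\paragraph{Collaborative Best Arm Identification.}
There are $K$ agents, who may share random bits and who work in rounds. Within a round each agent pulls arms adaptively. It may use everything that any agent saw in earlier rounds, but of the current round it sees only its own rewards. The agents communicate between consecutive rounds, and not after the last one. They succeed if all of them output the best arm. A round lasts as long as the largest number of pulls that an agent makes in it, and the running time is the total length of the rounds. An algorithm with one agent is \emph{centralized}.

\paragraph{Speedup in Collaborative Learning.}
Following \cite{TZZ19}, the speedup of $\A$ on instances that one agent can solve in time $T$ is
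\begin{equation}\label{eq:speedup}
\beta_\A(T)=\inf\frac{T_\cO(I,\delta)}{T_\A(I,\delta)},
\end{equation}
where the infimum is over centralized algorithms $\cO$, instances $I$ and $\delta\in(0,1/3]$ with $T_\cO(I,\delta)\le T$. Since one agent can simulate $K$ agents, only speedups up to $K$ are possible.

\paragraph{Our Contributions.}
Table~\ref{tab:results} places the fixed-time results in context. A tilde on $O$ or $\Omega$ hides logarithmic factors.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
number of rounds & speedup & UB/LB & ref.\\
\hline
$R$ & $\tilde\Omega(K^{(R-1)/R})$ & UB & \cite{TZZ19}\\
$2$ & $\tilde O(\sqrt K)$ & LB & \cite{HKKLS13}\\
$\Omega\big(\ln\tilde K/(\ln\ln\tilde K+\ln\alpha)\big)$ & $K/\alpha$ & LB & \cite{TZZ19}; \textbf{new proof} (Theorem~\ref{thm:main})\\
$R$ & $\tilde O(K^{(R-1)/R})$ & LB & \textbf{Theorem~\ref{thm:instance}}\\
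\hline
\end{tabular}
\caption{Algorithms (UB) and impossibility results (LB) for fixed-time best arm identification with $K$ agents. Here $\tilde K=\min\{K,\sqrt T\}$.}
\label{tab:results}
\end{table}

\begin{enumerate}
\item \emph{A short proof of the fixed-time lower bound.} We prove \cite[Theorem 10]{TZZ19} in full: for randomized adaptive algorithms, for the expected number of rounds, and on Bernoulli arms with means near $1/2$.
\item \emph{The sharp exponent.} Up to logarithmic factors, that theorem limits the speedup in $R$ rounds to $K^{1-\Omega(1/R)}$. Our proof gives $K^{1-1/R}$, which is the exponent of the algorithm in \cite{TZZ19}. We do not revisit that algorithm.
\item \emph{A short proof of the fixed-confidence lower bound.} As a second application of our change-of-measure lemma, we obtain \cite[Theorem 22]{TZZ19} with somewhat better parameters.
\end{enumerate}
The only bandit result we use without proof is the running time of a standard centralized algorithm~\cite{ABM10}. As in \cite{TZZ19}, it serves as the benchmark in \eqref{eq:speedup}.

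\paragraph{Related Works.}
Hillel et al.~\cite{HKKLS13} introduced the model and proved the two-round lower bound, also by counting the pulls that individual arms receive. Agarwal et al.~\cite{AAAK17} applied round elimination to algorithms that are non-adaptive within a round, and \cite{TZZ19} generalized that method. The pyramid shape of our instance, with fewer arms at smaller gaps, is taken from \cite{TZZ19}.

The later work we know of builds on those arguments. Karpov, Zhang and Zhou~\cite{KZZ20} transfer the fixed-time bound to top-$m$ identification by a reduction. Karpov and Zhang~\cite{KZ24} treat adaptive agents directly in a different, heterogeneous model, by round elimination on implicitly defined distribution classes. Tuynman and Degenne~\cite{TD25} extend the fixed-confidence argument to general batched exploration.

The ingredients of our two lemmas are known. Lemma~\ref{lem:change} is the classical truncation of a likelihood ratio~\cite{LR85,MT04}. A variant appears as \cite[Lemma 28]{TZZ19}, where it is used only for fixed confidence. Garivier, M\'enard and Stoltz~\cite{GMS19} make two arms identical and then appeal to symmetry. Simchowitz, Jamieson and Recht~\cite{SJR17} and Chen, Li and Qiao~\cite{CLQ17} show that a best arm with $N$ competitors at gap $\Delta$ must itself be pulled $\Omega(\Delta^{-2}\ln N)$ times. Lemma~\ref{lem:guess} is a small-probability form of this fact. Our contribution is to apply it to every pull of every agent, as well as to the final answer.

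\section{Techniques Overview}

We ignore constant and logarithmic factors in this section.

\paragraph{Lower bound for fixed-time algorithms.}
Call the best arm $\star$, and suppose that $N$ other arms lie at gap $\Delta$ below it. Someone who has seen fewer than $\Delta^{-2}$ rewards of $\star$ can point to it with probability only about $1/N$, however much they know about the other arms. Indeed, they would hardly notice if $\star$ were lowered by $\Delta$, and it would then be one of $N+1$ identical arms.

To pull an arm is to point to it. Let the time budget be $t$, and let $B=K^{1/R}$. Suppose that $\star$ was pulled at most $tB^{r-1}$ times before round $r$. An agent adds at most $t$ rewards of its own during the round. So $K/B^r$ arms at gap $(tB^{r-1})^{-1/2}$ ensure that each of the $Kt$ pulls of the round hits $\star$ with probability about $B^r/K$. Round $r$ therefore pulls $\star$ about $tB^r$ times, and the argument repeats. Each such level of arms adds only $Kt/B$ to $H(I)$.

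The proof in \cite{TZZ19} follows the posterior distribution of every arm, and reveals arms to keep these posteriors in prescribed classes. We follow one counter and never condition on the past. Adaptivity needs no separate treatment, since linearity of expectation lets us examine one pull at a time.

\paragraph{Lower bound for fixed-confidence algorithms.}
Here we keep the idea of the distribution exchange lemma of \cite{TZZ19}: a fast algorithm must end a round early when the gap is large, and a single agent cannot tell that the gap is in fact small. We shorten the argument by comparing every gap with one reference instance, in which the two arms are tied. Correctness is then used only once, at the end.

\section{Lower Bounds for Fixed-Time Distributed Algorithms}

The goal of this section is the following theorem of Tao, Zhang and Zhou.

\begin{theorem}\label{thm:main}
Let $\tilde K=\min\{K,\sqrt T\}$ and $1\le\alpha\le\tilde K^{0.1}$. Every randomized fixed-time algorithm $\A$ with $K$ agents and $\beta_\A(T)\ge K/\alpha$ uses, on some input,
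\[
\Omega\left(\frac{\ln\tilde K}{\ln\ln\tilde K+\ln\alpha}\right)
\]
rounds in expectation.
\end{theorem}

We derive it from a statement about a single instance.

\begin{theorem}\label{thm:instance}
For all integers $K\ge2$, $t\ge1$ and $1\le R\le\log_2K$, there is an instance $I$ of at most $14RK$ Bernoulli arms, with means in $[0.4,0.5]$ and
\[
H(I)=O\big(R^2K^{1-1/R}\,t\ln K\big),
\]
on which every $K$-agent algorithm with time budget at most $t$ has probability at most $1/3$ of succeeding within $R$ rounds.
\end{theorem}

\subsection{Guessing the Best Arm}

Fix all arms except one, called $\star$. We write $\Pr_\Delta$ and $\bE_\Delta$ for probability and expectation when $\star$ is Bernoulli with mean $1/2-\Delta$. Its rewards $x_1,x_2,\dots$ are drawn in advance, and its $j$-th pull returns $x_j$. Let $\omega$ denote all other randomness, such as the order of the arms, the rewards of the other arms and the algorithm's random bits. It is independent of the $x_j$, and its law does not depend on $\Delta$.

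The first lemma says that a rare event stays rare after a small change to $\star$, provided that it depends on few rewards of $\star$.

\begin{lemma}[Change of Measure]\label{lem:change}
Let $0<\Delta\le1/4$, $0<\eta\le1/e$ and $50m\Delta^2\ln(1/\eta)\le1$. If $F\in[0,1]$ is a function of $\omega$ and $(x_j)_{j\le m}$, then
\[
\bE_0[F]\le e\,\bE_\Delta[F]+\eta.
\]
\end{lemma}

\begin{proof}
We may assume that $m$ is a positive integer. Let $Z=\sum_{j\le m}\ln(\Pr_0[x_j]/\Pr_\Delta[x_j])$ be the log-likelihood ratio. Under $\Pr_0$ its terms are independent and uniform on the two values $-\ln(1\pm2\Delta)$. Since $\Delta\le1/4$, these values differ by at most $5\Delta$, and their average is
\begin{equation}\label{eq:kl}
-\tfrac12\ln(1-4\Delta^2)\le3\Delta^2.
\end{equation}
Thus $\bE_0[Z]\le3m\Delta^2<1/2$, and Hoeffding's inequality gives
\[
\Pr\nolimits_0[Z>1]\le\exp\left(-\frac{2(1/2)^2}{25m\Delta^2}\right)\le\eta.
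\]
Finally, $\bE_0[F\one_{Z\le1}]=\bE_\Delta[Fe^Z\one_{Z\le1}]\le e\,\bE_\Delta[F]$.
\end{proof}

A \emph{guesser} is any centralized procedure that pulls arms and then names at most one arm. Its total number of pulls is not limited.

\begin{lemma}[Guessing Lemma]\label{lem:guess}
Suppose that $\star$ has mean $1/2$, and that at least $N\ge3$ other arms are Bernoulli with mean $1/2-\Delta$, where $0<\Delta\le1/4$ and $50m\Delta^2\ln N\le1$. Then for every guesser,
\[
\Pr\nolimits_0[\text{it names $\star$ after pulling $\star$ at most $m$ times}]\le4/N.
\]
\end{lemma}

\begin{proof}
The event is determined by $\omega$ and $(x_j)_{j\le m}$. Under $\Pr_\Delta$, the arm $\star$ is one of at least $N+1$ identical arms in random order. These arms are equally likely to be named, so the event has probability at most $1/N$. By Lemma~\ref{lem:change} with $\eta=1/N$, its probability under $\Pr_0$ is at most $(e+1)/N$.
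\end{proof}

\subsection{The Hard Input}

\paragraph{Parameters.} Let $B=K^{1/R}\ge2$. For $r=1,\dots,R$, set
\[
n_r=\lceil12RK/B^r\rceil,\qquad m_r=2tB^{r-1},\qquad \Delta_r=(50m_r\ln n_r)^{-1/2}\le0.1.
\]

\paragraph{Instance $I$.} There is one Bernoulli arm $\star$ with mean $1/2$, and for each $r$ there are $n_r$ Bernoulli arms with mean $1/2-\Delta_r$.

\medskip
Since $n_r\le13RK/B^r$, the number of arms is $n\le14RK$, and
\[
H(I)=\sum_{r=1}^R50\,n_rm_r\ln n_r\le1300R^2\,\frac{Kt}{B}\ln n.
\]
As $\ln n=O(\ln K)$, this is the bound claimed in Theorem~\ref{thm:instance}. By the choice of $\Delta_r$, Lemma~\ref{lem:guess} applies to $I$ with $(N,m)=(n_r,m_r)$ for every $r$.

\subsection{Proof of Theorem~\ref{thm:instance}}

Run the algorithm on $I$. Let $X_r$ be the number of pulls of $\star$ by all agents in round $r$, with $X_r=0$ if there is no such round. Let $G_r$ be the event that $X_j\le tB^j$ for all $1\le j\le r$. In particular, $G_0$ always holds.

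Fix a round $r\le R$, an agent $k$ and an index $s\le t$. Consider the following guesser.
\begin{quote}
Simulate all agents for $r-1$ rounds. Then simulate round $r$ for agent $k$ alone. If the agent chooses an arm for its $s$-th pull of that round, name this arm.
\end{quote}
The simulation is exact, because agent $k$ hears nothing from the others during round $r$. On $G_{r-1}$, the guesser pulls $\star$ at most $t+\sum_{j=1}^{r-1}tB^j\le m_r$ times. So Lemma~\ref{lem:guess} gives
\[
\Pr[G_{r-1}\text{ holds and the $s$-th pull of agent $k$ in round $r$ is $\star$}]\le4/n_r.
\]
Summing over the $Kt$ pairs $(k,s)$, we get $\bE[X_r\one_{G_{r-1}}]\le4Kt/n_r\le tB^r/(3R)$. By Markov's inequality,
\begin{equation}\label{eq:step}
\Pr[G_{r-1}\setminus G_r]\le\frac1{3R}.
\end{equation}

The final answer is one more guess. Simulate all agents for $R-1$ rounds, then agent $1$ alone in round $R$, and name the output of agent $1$ if it has given one. On $G_{R-1}$ this guesser pulls $\star$ at most $m_R$ times, so
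\begin{equation}\label{eq:last}
\Pr[G_{R-1}\text{ holds and agent $1$ outputs $\star$ within $R$ rounds}]\le\frac4{n_R}=\frac1{3R}.
\end{equation}
Adding \eqref{eq:step} for $r=1,\dots,R-1$ to \eqref{eq:last} shows that the algorithm succeeds within $R$ rounds with probability at most $1/3$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to express Theorem~\ref{thm:instance} in terms of speedup. Let $\cO$ be the centralized Successive Rejects algorithm. By \cite[Theorem 2]{ABM10}, its error probability with budget $W>n$ is at most
\[
\binom n2\exp\left(-\frac{W-n}{\big(\frac12+\sum_{i=2}^n\frac1i\big)H_2}\right),
\qquad\text{where } H_2=\max_{i\ge2}\frac{i}{(\theta_1-\theta_i)^2}\le2H(I).
\]
Hence $T_\cO(I,1/3)=O(H(I)\ln^2n)$. For the instance of Theorem~\ref{thm:instance} this gives
\begin{equation}\label{eq:central}
T_\cO(I,1/3)=O\big(R^2K^{1-1/R}\,t\ln^3K\big).
\end{equation}
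An $R$-round algorithm needs time more than $t$ on this instance, so its speedup there is $O(R^2K^{1-1/R}\ln^3K)$. This is the last row of Table~\ref{tab:results}.

For Theorem~\ref{thm:main} we may assume that $\tilde K$ exceeds a large constant, since every algorithm uses at least one round. We may also assume that $\alpha T\ge K$. Otherwise the hypothesis asks $\A$ to handle every instance solvable in time $T$ without a single pull, which is impossible.\footnote{Read literally, \eqref{eq:speedup} always includes very easy instances, on which a large speedup would mean less than one pull. The proof below does not exploit them. It uses the hypothesis only on the instance of Theorem~\ref{thm:instance}, with a budget $t$ that grows with $T$.} Set
\[
t=\left\lfloor\frac{\alpha T}K\right\rfloor\ge1,\qquad
R=\left\lfloor\frac{\ln K}{\ln\alpha+6\ln\ln K}\right\rfloor.
\]
Then $1\le R\le\ln K$ and $K^{1/R}\ge\alpha\ln^6K$. Let $I$ be the instance of Theorem~\ref{thm:instance}. By \eqref{eq:central}, we have $T_\cO(I,1/3)=O(Kt/(\alpha\ln K))$, so for large $K$,
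\[
T_\cO(I,1/3)\le Kt/\alpha\le T.
\]
The hypothesis $\beta_\A(T)\ge K/\alpha$ now gives $T_\A(I,1/3)\le t$. That is, with some budget at most $t$, the algorithm $\A$ succeeds on $I$ with probability at least $2/3$. By Theorem~\ref{thm:instance}, it then uses more than $R$ rounds with probability at least $1/3$. Its expected number of rounds is therefore at least
\[
\frac{R+1}3\ge\frac{\ln K}{18(\ln\ln K+\ln\alpha)}\ge\frac{\ln\tilde K}{18(\ln\ln\tilde K+\ln\alpha)},
\]
where the last step uses that $x/(\ln x+\ln\alpha)$ is increasing for $x\ge e$. \qed

\section{Lower Bounds for Fixed-Confidence Distributed Algorithms}

We now use Lemma~\ref{lem:change} to prove the second lower bound of \cite{TZZ19}. Let $J(\Delta)$ be the instance with two Bernoulli arms: $\star$ with mean $1/2-\Delta$, and another arm with mean $1/2$. Thus $\Pr_\Delta$ refers to a run on $J(\Delta)$. To order the pulls of $\star$, we let the agents take their turns one after another within each round.

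\begin{theorem}\label{thm:conf}
Let $K\ge2$ and $0<\beta\le K$, and let $D=\min\{1/\Delta_{\min},T\}$ be sufficiently large. Let $\A$ be a randomized fixed-confidence algorithm with $K$ agents and $\beta_\A(T)\ge\beta$. On $J(\Delta_{\min})$ with $\delta=1/3$, it uses $\Omega(M)$ rounds in expectation, where
\[
M=\min\left\{\frac{\ln D}{\ln(1+(K\ln K)/\beta)+\ln\ln D},\ \frac\beta{\ln K}\right\}.
\]
\end{theorem}

The bound in \cite[Theorem 22]{TZZ19} has $K\ln^2K$ in place of $K\ln K$, and $\sqrt{\beta/\ln^3K}$ in place of $\beta/\ln K$. It is trivial when $\beta\le\ln^3K$, and follows from Theorem~\ref{thm:conf} otherwise.

\subsection{Proof of Theorem~\ref{thm:conf}}

\paragraph{The Centralized Benchmark.}
Given $\Delta\in(0,1/4]$, consider the following algorithm for two arms. In phase $j=1,2,\dots$, let $\epsilon_j=2^{-j}\Delta$ and take $\lceil4j/\epsilon_j^2\rceil$ fresh samples of each arm. If the two averages differ by more than $\epsilon_j$, output the arm with the larger one.

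By Hoeffding's inequality, phase $j$ gives a wrong answer with probability at most $e^{-2j}$ on any instance, so the total error is below $1/3$. On $J(\Delta)$, phase $j$ fails to stop with probability at most $e^{-2j}$. Since $e^2>4$, the expected time on $J(\Delta)$ is at most $C/\Delta^2$ for an absolute constant $C\ge1$. By \eqref{eq:speedup},
\begin{equation}\label{eq:fast}
T_\A(J(\Delta),1/3)\le\frac C{\beta\Delta^2}\qquad\text{whenever }\sqrt{C/T}\le\Delta\le1/4.
\end{equation}

\paragraph{Parameters.}
Let $R=\lfloor cM\rfloor$ for a small absolute constant $c>0$. We may assume that $R\ge1$. Set
\[
\eta=\frac1{1000KR},\qquad\lambda=50\ln(1/\eta),\qquad B=1+\frac{1000CR\lambda K}\beta,
\]
and for $r=1,\dots,R+1$ set
\[
\Delta_r=\tfrac14B^{-(r-1)/2},\qquad m_r=\frac1{\lambda\Delta_r^2},\qquad t_r=\frac{1000CR}{\beta\Delta_r^2}.
\]
We have $R\le\min\{K,\ln D\}$. Hence $\lambda=O(\ln K)$ and $\ln B=O(\ln(1+(K\ln K)/\beta)+\ln\ln D)$. For small enough $c$, it follows that $1000CR\lambda\le\beta$ and $B^R\le\sqrt D$. Therefore, for large $D$,
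\begin{equation}\label{eq:params}
t_r\le m_r,\qquad
K\sum_{j<r}t_j\le\frac{Kt_r}{B-1}=m_r,\qquad
\Delta_r\ge\tfrac14D^{-1/4}\ge\max\{\Delta_{\min},\sqrt{C/T}\}.
\end{equation}

\paragraph{The Rounds Are Short.}
Let $L_r$ be the event that some agent makes more than $t_r$ pulls in round $r$, and let $G_r$ be the event that none of $L_1,\dots,L_r$ occurs. By \eqref{eq:fast} and Markov's inequality, $\Pr_{\Delta_r}[L_r]\le1/(1000R)$. We transfer this bound to the tied instance $J(0)$, on which we assume nothing about $\A$.

Let $h$ consist of the order of the arms, all random bits of $\A$, and the transcript of the first $r-1$ rounds. Fix an $h$ for which $G_{r-1}$ holds. Let $p_k$ and $q_k$ be the probabilities, given $h$, that agent $k$ makes more than $t_r$ pulls in round $r$, under $\Pr_0$ and $\Pr_{\Delta_r}$ respectively. This event is decided by at most $t_r\le m_r$ fresh rewards. So Lemma~\ref{lem:change}, applied to the round of this one agent, gives $p_k\le eq_k+\eta$.

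Given $h$, the agents act independently in round $r$. Thus
\[
\Pr\nolimits_{\Delta_r}[L_r\mid h]\ge1-e^{-\sum_kq_k}\ge\tfrac12\min\Big\{1,\sum_kq_k\Big\},
\]
and consequently
\[
\Pr\nolimits_0[L_r\mid h]\le\min\Big\{1,\sum_kp_k\Big\}\le2e\Pr\nolimits_{\Delta_r}[L_r\mid h]+K\eta.
\]
By \eqref{eq:params}, the quantity $F=\one_{G_{r-1}}\Pr_0[L_r\mid h]$ is a function of $\omega$ and $(x_j)_{j\le m_r}$. A second use of Lemma~\ref{lem:change} gives
\[
\Pr\nolimits_0[G_{r-1}\cap L_r]=\bE_0[F]\le2e^2\Pr\nolimits_{\Delta_r}[L_r]+eK\eta+\eta\le\frac{0.02}R.
\]
Summing over $r\le R$, we obtain $\Pr_0[G_R]\ge0.98$.

\paragraph{Short Rounds Do Not Suffice.}
Split $G_R$ into three events:
\begin{enumerate}
\item $\A$ ends within $R$ rounds, and agent $1$ outputs $\star$;
\item $\A$ ends within $R$ rounds, and agent $1$ does not output $\star$;
\item $\A$ enters round $R+1$.
\end{enumerate}
By \eqref{eq:params}, each is determined by $\omega$ and $(x_j)_{j\le m_{R+1}}$. The left side of \eqref{eq:kl} is the Kullback--Leibler divergence of one reward under $\Pr_0$ from one reward under $\Pr_{\pm\Delta}$. Since $\Delta_{\min}\le\Delta_{R+1}$, Pinsker's inequality shows that replacing $\Pr_0$ by $\Pr_{\pm\Delta_{\min}}$ changes the probability of each event by at most $\sqrt{3/(2\lambda)}<0.07$.

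The first event is an error on $J(\Delta_{\min})$, and the second is an error on $J(-\Delta_{\min})$. So each of them has probability at most $1/3+0.07$ under $\Pr_0$. On $J(\Delta_{\min})$, the third event therefore has probability at least
\[
0.98-2(1/3+0.07)-0.07>0.1.
\]
The expected number of rounds is at least $(R+1)/10=\Omega(M)$. \qed

\appendix

\section{Probability Tools}

We use two standard inequalities. The second is needed only for Theorem~\ref{thm:conf}.

\begin{lemma}[Hoeffding]
Let $Z$ be a sum of $m$ independent random variables, each taking values in an interval of length $a$. Then $\Pr[Z\ge\bE[Z]+u]\le\exp(-2u^2/(ma^2))$ for all $u\ge0$.
\end{lemma}

\begin{lemma}[Pinsker]
Let $P$ and $Q$ be distributions on a finite set, and let $\mathrm{KL}(P\|Q)=\sum_xP(x)\ln(P(x)/Q(x))$. The total variation distance between their $m$-fold products is at most $\sqrt{m\,\mathrm{KL}(P\|Q)/2}$.
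\end{lemma}

\end{document}
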